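# The best monotonic decomposition for minimizing the sum of linear fractional functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Division and reduction algorithms write a function as a difference of two increasing functions and discard a box by evaluating these at its corners. We determine how much the best decomposition can gain. For sums of linear ratios on the unit cube in fixed dimension $n\ge2$, with first and second derivatives bounded by one, the worst-case number of boxes needed to certify accuracy $\eta$ is $\Theta(\eta^{-(n+1)/2})$. The lower bound holds for every decomposition and every division rule, with each reduction cut counted as one box; its instances depend on $\eta$. The upper bound uses an explicit decomposition that depends on $\eta$ but not on the optimal value. Over general polytopes the worst exponent is $\max\{n-1,(n+1)/2\}$. The lifted formulation of Shen and Lu needs $\Omega(\eta^{-n})$ boxes in the worst case, even if unlimited reduction is free. Finally, a fixed convex instance with $k^2$ variables and $4k$ ratios needs $\Omega(\eta^{-1-(k-1)^2/2})$ boxes under every decomposition of its objective.

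**Keywords:** Global optimization; Sum of linear ratios; Monotonic optimization; Division and reduction; Lower bounds

## 1 Introduction

We study the fractional program

$$(\mathrm{FP}):\begin{cases}\min & f(y)=\sum_{i=1}^{N}\dfrac{c_i(y)}{d_i(y)}\\ \text{s.t.} & y\in\bar D=\{y\in R^n\mid Ay\le b\},\end{cases}$$

where $n\ge2$ and the rows $A_l$ of $A$ are nonzero. We assume that $\bar D$ has nonempty interior and lies in $X=[0,1]^n$, and that the affine functions $c_i,d_i$ are positive on $X$. The optimal value is denoted by $f^*$. We call $f$ *normalized* if its partial derivatives of orders one and two have absolute value at most $1$ on $X$. This can always be arranged by scaling.

Problem (FP) is NP-hard [2], and it has geometric applications with few variables and many ratios [3]. Shen and Lu [1] approach it by monotonic optimization in the sense of Tuy [4, 5]. They introduce a variable for each reciprocal denominator and split each constraint, by the signs of its coefficients, into a difference of increasing functions. Boxes are then divided, deleted by a test at two corners, or reduced by solving univariate equations. They prove finite termination, without a rate. A decomposition is far from unique, so one may ask how much a better decomposition, a better division rule, or more reduction could achieve.

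For a given bounding scheme, box counts are the subject of the literature on the cluster problem [6–8]. There, first-order bounds lead to estimates of order $\eta^{-n/2}$ near a nondegenerate interior minimizer. Volume bounds are also known for certificates in Lipschitz optimization [9], and limits of repeated reduction are studied in [10, 11]. The closest discussion of our question is by Matthiesen et al. [12]. They observe that the speed of monotonic methods depends strongly on the representation, and that explaining this requires more than the usual convergence order. We know of no earlier sharp bound that optimizes over all decompositions.

This article has three results, all for fixed $n$.

First, we find the exact worst-case size of a certificate under the best decomposition of a normalized objective. It is $\Theta(\eta^{-(n+1)/2})$ on the cube. On the worst polytope it is $\Theta(\eta^{-\max\{n-1,(n+1)/2\}})$. An explicit division rule attains these orders up to a power of $\log(1/\eta)$. The cube exponent is well below the value $n$ suggested by first-order analysis. It is also strictly above the exponent $n/2$ attained by Taylor bounds.

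Second, this gain is unavailable in the lifted formulation of [1]. There the worst-case exponent is $n$, whatever decomposition, division rule and amount of reduction are used.

Third, nearly the same obstruction as in the first result occurs for a fixed convex instance with few ratios. For $n=k^2$ and $N=4k$ we obtain the exponent $n/2-\sqrt n+3/2$.

These lower bounds use no complexity hypothesis. They concern the operations just described, and not arbitrary algorithms for (FP).

Section 2 defines the two formulations and their cost measures. Section 3 proves the lower bounds, and Sect. 4 gives the matching construction. The fixed example appears in Sect. 5.

## 2 Equivalent problems

Throughout, $\|\cdot\|$ is the maximum norm, $e^j$ is the $j$th unit vector, $\mathbf 1=(1,\dots,1)$ and $s(y)=\sum_jy_j$. "Increasing" means coordinatewise nondecreasing. An algorithm working to accuracy $\eta$ must show that no feasible point lies below the level

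$$V=f^*-\eta .$$

### 2.1 The direct formulation

**Definition 2.1** A *decomposition* of $f$ is a pair of increasing functions $g,h$ on $X$ with $f=g-h$. A box $B=[p,q]\subseteq X$ with nonempty interior is *deletable* if

$$g(p)-h(q)\ge V, \tag{2.1}$$

or if

$$\min_{y\in B}A_ly\ge b_l\quad\text{for some } l. \tag{2.2}$$

A *certificate* is a finite cover of $X$ by deletable boxes. We write $K(f,\eta)$ for the least size of a certificate, minimized over all decompositions.

No regularity of $g$ and $h$ is required, and they may depend on $\eta$. Test (2.2) is at least as strong as the test given by any decomposition of one linear constraint.

A *reduction cut*, as in [1, 5], lowers $q_j$ to a value $t$ with $g(p+(t-p_j)e^j)-h(q)\ge V$. It may instead raise $p_j$ to a value $t$ with $g(p)-h(q-(q_j-t)e^j)\ge V$, or remove a slab on which one linear constraint is violated.

**Proposition 2.1** *Suppose that a run with a given decomposition removes all of $X$ by axis-parallel divisions, deletions and reduction cuts. Then it makes at least $K(f,\eta)$ deletions and cuts in total.*

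*Proof* The closure of each removed box or slab satisfies (2.1) or (2.2). These closures cover $X$. They still do so after those with empty interior are discarded. □

One reduction of a box makes at most two cuts per variable. Hence $K(f,\eta)$ also bounds from below, up to a factor $O(n)$, the number of nodes of an algorithm that reduces each box once.

### 2.2 The lifted formulation

Fixing the objective variable of problem (P) in [1] at the level $V$ gives the system

$$(\mathrm P_V):\quad \sum_{i=1}^N w_ic_i(y)\le V,\qquad w_id_i(y)\ge1\ \ (i=1,\dots,N),\qquad Ay\le b .$$

Its variable $x=(y,w)$ ranges over a box $D^0$ that contains

$$x(y)=\big(y,\,1/d_1(y),\dots,1/d_N(y)\big)\quad\text{for all }y\in\bar D .$$

**Definition 2.2** An *ideal cut* removes from the current box $D$ a set $D\cap\{x_l>t\}$ or $D\cap\{x_l<t\}$, possibly all of $D$, on which one constraint of $(\mathrm P_V)$ has no solution. A *refutation* is a finite binary tree of axis-parallel divisions of $D^0$ in which all leaves become empty. At each node any number of ideal cuts, and passage to their limit, are allowed free of charge.

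Every valid deletion or reduction based on a decomposition of a single constraint consists of ideal cuts.

## 3 Lower bounds for the essential operations

### 3.1 Deleting operation

Whenever $f$ falls along an increasing path, $h$ must rise. Deletion limits how much $h$ can rise inside one box.

**Lemma 3.1** *Let $(g,h)$ be a decomposition, and let $y\le y'$ be points of $X$.*

(i) $h(y')-h(y)\ge\max\{0,f(y)-f(y')\}$.

(ii) *If $y$ and $y'$ lie in a box satisfying* (2.1), *then* $h(y')-h(y)\le f(y)-V$.

*Proof* Part (i) restates $h(y')\ge h(y)$ and $g(y')\ge g(y)$. For (ii), note that $g(y)-h(y')\ge g(p)-h(q)\ge V$. □

Thus a fall of $f$ far from the optimal set forces $h$ to rise along other paths as well, including paths on which $f$ is nearly optimal. The next lemma counts the resulting boxes.

**Lemma 3.2** *Let $\bar D=X$, and fix a decomposition. Let $H$ be a linear subspace of dimension $\nu$ containing $\mathbf 1$, and put*

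$$Z=\{a+\tau\mathbf 1\mid a\in H\cap[0,\tfrac18]^n,\ 0\le\tau\le\tfrac78\}.$$

*Suppose that, for positive numbers $\delta,\mu,\sigma$:*

(a) *$f-V\le\delta$ on $Z$;*

(b) *$f(z)-f(z')\ge\mu$ for some $z\le z'$ in $[\frac18,\frac78]^n$;*

(c) *every box satisfying* (2.1) *meets $Z$ in a set of diameter at most $\sigma$.*

*Then every certificate has at least $c_H\,\mu\,\delta^{-1}\sigma^{1-\nu}$ boxes, where $c_H>0$ depends only on $H$.*

*Proof* Since $\bar D=X$, no box of the certificate satisfies (2.2). Choose $a$ uniformly in $H\cap[0,\frac18]^n$, a set with nonempty interior in $H$. Consider the segment from $a$ to $a+\frac78\mathbf 1$.

We have $a\le z\le z'\le a+\frac78\mathbf 1$, so $h$ rises by at least $\mu$ along the segment, by Lemma 3.1(i). On the part inside any one box it rises by at most $\delta$, by (a) and Lemma 3.1(ii). The segment therefore meets at least $\mu/\delta$ boxes.

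The orthogonal projection of $a$ onto the $(\nu-1)$-dimensional space $H\cap\mathbf 1^\perp$ has bounded density. The segment meets a given box $B$ only if this projection lies in the projection of $B\cap Z$. By (c), this event has probability $O(\sigma^{\nu-1})$. Taking expectations proves the lemma. □

### 3.2 Arbitrary division

**Theorem 3.1** *Let $n\ge2$, and let $\eta>0$ be sufficiently small in terms of $n$.*

(i) *There is a normalized instance of* (FP) *on $\bar D=X$, depending on $\eta$, with $K(f,\eta)=\Omega(\eta^{-(n+1)/2})$.*

(ii) *On the simplex $\bar D=\{y\ge0\mid s(y)\le1\}$, the objective $f=n+1-s(y)$ has $K(f,\eta)=\Omega(\eta^{1-n})$.*

*The implied constants depend only on $n$.*

*Proof* (i) With $t_+=\max\{t,0\}$, define

$$f_0(y)=\frac1{10}\Big(y_1-y_2-\frac14\Big)_+^3+\frac\eta4\sum_{j=1}^n\Big(1+\cos\frac{y_j}{\sqrt\eta}\Big).$$

This function is $C^2$ and nonnegative. Its partial derivatives of orders one and two are bounded by $0.7$.

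We first approximate $f_0$ by ratios. It is a sum of $C^2$ functions of the linear forms $t=y_j$ and $t=y_1-y_2$, which take values in $[-1,1]$. Polynomials are dense in $C^2[-1,1]$. If $\varphi$ is a polynomial of degree less than $m$, then

$$\varphi(t)\Big/\prod_{i=1}^m\Big(1+\frac{t}{iT}\Big)\longrightarrow\varphi(t)\quad\text{in }C^2[-1,1]\text{ as }T\to\infty .$$

By partial fractions, the left side is a linear combination of the ratios $1/(t+iT)$. Adding a constant to each ratio makes its numerator positive.

We thus obtain an instance with $f=\text{const}+f_0+e$, where $e$ and its partial derivatives of orders one and two are bounded by $\eta/16$. This instance is normalized. The constant has no effect on $K$, so we drop it. Then $V\ge-17\eta/16$, and

$$f-V\le\Big(\frac n2+\frac98\Big)\eta\le 2n\eta\qquad\text{on }W=\{y\in X\mid y_1-y_2\le\tfrac14\}. \tag{3.1}$$

We apply Lemma 3.2 with $H=R^n$. Points of $Z$ satisfy $|y_1-y_2|\le\frac18$, so (a) holds with $\delta=2n\eta$.

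For (b), take $z=(\frac78,\frac18,\dots,\frac18)$ and $z'=z+\frac34e^2$. Then

$$f(z)-f(z')\ge\frac1{80}-\frac{n\eta}2-\frac\eta8\ge\frac1{100}.$$

For (c), suppose that $B$ satisfies (2.1), contains a point $y\in Z$, and has a side longer than $28\pi n\sqrt\eta$. Then $B$ contains an axis-parallel segment of length $14\pi n\sqrt\eta\le\frac18$ with endpoint $y$. This segment lies in $W$.

It contains at least $7n-1\ge6n$ disjoint half-periods on which the corresponding cosine falls from $1$ to $-1$. On each of them $f$ falls by at least $\eta/2-\eta/8=3\eta/8$. By Lemma 3.1(i), $h$ rises along the segment by at least $9n\eta/4$. This contradicts Lemma 3.1(ii) and (3.1).

Hence (c) holds with $\sigma=28\pi n\sqrt\eta$. Lemma 3.2 gives $\Omega(\eta^{-1}\eta^{-(n-1)/2})$ boxes for every decomposition.

(ii) Here $V=n-\eta$. A box satisfying (2.2) meets the facet $\{s=1\}$ in at most one point. A box satisfying (2.1) has $f(q)\ge V$, that is, $s(q)\le1+\eta$. Every point $y$ of the facet in such a box satisfies $q_j-\eta\le y_j\le q_j$ for all $j$. Covering the $(n-1)$-dimensional facet therefore takes $\Omega(\eta^{1-n})$ boxes. □

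### 3.3 Reduction operation

In the lifted formulation, even free reduction leaves a larger lower bound. The proof exhibits boxes that are fixed points of reduction in the sense of [10, 11].

**Theorem 3.2** *Suppose that there is $\theta>0$ such that, for all $y,y'\in\bar D$, at least two indices $i$ satisfy*

$$c_i(y)\Big(\frac1{d_i(y)}-\frac1{d_i(y')}\Big)\ge\theta\|y-y'\|. \tag{3.2}$$

*Then, for every $\delta>0$, every refutation of $(\mathrm P_V)$ has at least*

$$(\theta/\delta)^n\operatorname{vol}\{y\in\bar D\mid f(y)\le V+\delta\}$$

*leaves.*

*Proof* Let $S$ be the set in this formula. Take $y,y'\in S$ with $\|y-y'\|\ge\delta/\theta$, and let $B=[p,q]$ be the smallest box containing $x(y)$ and $x(y')$. We claim that each face $\{x_l=p_l\}$ or $\{x_l=q_l\}$ of $B$ contains a solution of each individual constraint.

Such a face contains one of the two points, say $x(y)$. This point satisfies every constraint except the first. Choose an index $i$ satisfying (3.2) for which $w_i$ is not the coordinate $x_l$. Replace $w_i=1/d_i(y)$ by $1/d_i(y')$. The new point lies on the same face, and the left side of the first constraint is now at most $f(y)-\delta\le V$. This proves the claim.

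Suppose that the current box contains $B$. A slab of it that meets $B$ contains one of these faces, so it cannot be removed by an ideal cut. Thus $B$ survives all ideal cuts and their limits.

To each leaf assign the closed region of $D^0$ determined by the divisions on its path, ignoring the cuts. These regions cover $D^0$. None contains both $x(y)$ and $x(y')$, since otherwise $B$ would survive along the whole path.

The points $y\in S$ whose lifts lie in one region therefore form a set of diameter at most $\delta/\theta$. Its volume is at most $(\delta/\theta)^n$, and the theorem follows. □

By compactness, (3.2) holds for some $\theta$ if every $z\ne0$ has positive inner product with at least two of the gradients $\nabla d_i$. For any such instance with an interior minimizer, the choice $\delta=2\eta$ gives $\Omega(\eta^{-n/2})$ leaves. The worst case is larger.

**Corollary 3.1** *Let $\bar D=X$, and consider the $4n$ ratios*

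$$\frac{1+y_j}{2+y_j},\quad\frac1{2+y_j},\quad\frac{2-y_j}{3-y_j},\quad\frac1{3-y_j}\qquad(j=1,\dots,n),$$

*whose sum is the constant $2n$.*

(i) *For the instance consisting of these ratios, every refutation has at least $(9\eta)^{-n}$ leaves.*

(ii) *If they are added to the instance of Theorem* 3.1(i), *every refutation has at least $\frac12(18n\eta)^{-n}$ leaves.*

(iii) *Every fixed instance on $X$ has a refutation with $O(\eta^{-n})$ leaves.*

*Proof* Choose $j$ with $|y_j-y_j'|=\|y-y'\|$. Two of the four corresponding denominators increase by this amount from $y$ to $y'$. The numerators are at least $1$ and the denominators at most $3$, so (3.2) holds with $\theta=1/9$.

For (i), take $\delta=\eta$. For (ii), take $\delta=2n\eta$, and use (3.1) and $\operatorname{vol}W\ge\frac12$.

For (iii), divide $X$ into cubes $Q$ of side at most $c\eta$. Over each cube, cut away $w_i<1/\max_Qd_i$ for every $i$. On what remains, $\sum_iw_ic_i(y)\ge f(y)-O(c\eta)>V$ if $c$ is small enough. □

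**Remark 3.1** The algorithm of [1] accepts $\varepsilon$-feasible incumbents. On the cube their values are at least $f^*-\varepsilon(f^*+1)$. To account for them, replace $\eta$ by $\eta+\varepsilon(f^*+1)$ in Corollary 3.1(i).

## 4 Algorithm and its complexity

We now construct a decomposition that matches Theorem 3.1. That theorem shows that $h$ cannot be flat near the optimal set. We therefore make it nearly a function whose sublevel sets are locally unions of a few orthants. The region between two consecutive levels is then covered by a few thin boxes.

In this section $f$ may be any normalized $C^2$ function. The construction uses a radius function $r:X\to(0,1)$ with Lipschitz constant at most $1/(6n)$, to be chosen in Theorem 4.1.

**Algorithm statement**

*Step* (1) Starting from $X$, divide a cube into $2^n$ equal cubes as long as its side exceeds the value of $r$ at its upper corner. Let $\mathcal A$ be the set of upper corners of the final cubes. For a final cube $Q$ with upper corner $a_Q$, put $\rho_Q=r(a_Q)$.

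*Step* (2) For $a\in\mathcal A$, put

$$\gamma_a=\min\{1,\ \|\nabla f(a)\|+4n^2r(a)\},\qquad u_a(y)=2s(a)+(2n+1)\max_j(y_j-a_j)_+ .$$

Define

$$h(y)=\min_{a\in\mathcal A}\{u_a(y)+\gamma_as(y-a)\},\qquad g=f+h. \tag{4.1}$$

*Step* (3) Delete the cubes satisfying (2.2). For each other cube $Q$, let $\mathcal A_Q$ consist of the points of $\mathcal A$ within distance $2n\rho_Q$ of $Q$, and put $u_Q=\min_{a\in\mathcal A_Q}u_a$. Label $Q$ with an interval of length $(2n+1)\rho_Q$ containing $u_Q(Q)$.

*Step* (4) While a box in $Q$ has a label longer than $\eta/8$, let $\lambda$ be the midpoint of the label. Divide the box along all hyperplanes of

$$\mathcal H_Q(\lambda)=\Big\{\,\big\{y\ \big|\ y_j=a_j+\tfrac{\lambda-2s(a)}{2n+1}\big\}\ \Big|\ a\in\mathcal A_Q,\ 1\le j\le n\Big\}$$

that cross its interior. Label each piece with a closed half of the old label that contains the values of $u_Q$ on the piece.

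*Step* (5) Apply test (2.1) to the resulting boxes.

Step (3) is possible because $u_Q$ is $(2n+1)$-Lipschitz. For Step (4), observe that $\{u_Q\le\lambda\}$ is a union of lower orthants bounded by hyperplanes of $\mathcal H_Q(\lambda)$. On the interior of each piece, either $u_Q\le\lambda$ throughout or $u_Q>\lambda$ throughout.

**Lemma 4.1** *The pair* (4.1) *is a continuous decomposition of $f$. Each set $\mathcal A_Q$ has $O_n(1)$ elements. For every $p\in Q$,*

$$\max_Q|h-u_Q|\le108n^4\,r(p)\big(\|\nabla f(p)\|+r(p)\big). \tag{4.2}$$

*Proof* Write $\rho=\rho_Q$, and let $\ell$ be the side of $Q$. Then $\ell\le\rho$. Since the parent of $Q$ was divided, $2\ell>\rho-\ell/(6n)$, so $\ell>\rho/3$. Also $\rho/2\le r\le3\rho/2$ on $Q$.

A point $a\in\mathcal A_Q$ is within $3n\rho$ of every point of $Q$. Hence $\rho/2\le r(a)\le3\rho/2$, and the cube with upper corner $a$ has side between $\rho/6$ and $3\rho/2$. Comparing volumes gives $|\mathcal A_Q|=O_n(1)$.

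Let $y\in Q$, $a\in\mathcal A$ and $z=y-a$. Since $0\le\gamma_a\le1$,

$$u_a(y)+\gamma_as(z)-2s(y)=(2n+1)\max_j(z_j)_+-(2-\gamma_a)s(z)\ge\|z\|.$$

For $a=a_Q$ we have $z\le0$, and the left side is at most $2n\rho$. Every $a$ attaining the minimum in (4.1) at $y$ therefore belongs to $\mathcal A_Q$ and satisfies $\|y-a\|\le2n\rho\le4nr(a)$. Since $f$ is normalized, such an $a$ satisfies $\|\nabla f(y)\|\le\gamma_a$.

The function $h$ is a minimum of finitely many continuous increasing functions, so it is continuous and increasing. The right derivative of $g$ in direction $e^j$ at $y$ is the least right derivative among the terms attaining the minimum. Each of these is at least $\partial_jf(y)+\gamma_a\ge0$. Thus $g$ is increasing.

Finally, for $a\in\mathcal A_Q$ and $p,y\in Q$,

$$\gamma_a\le\|\nabla f(p)\|+9n^2\rho,\qquad |s(y-a)|\le3n^2\rho .$$

Together with $\rho\le2r(p)$, this gives (4.2). □

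Put $F=f-V$.

**Lemma 4.2** *Let $0<\eta\le\frac14$. Suppose that, throughout $Q$,*

$$F\ge\eta/2\quad\text{and}\quad432n^4\,r\,(\|\nabla f\|+r)\le F. \tag{4.3}$$

*Then $Q$ is covered by $O_n(1+\rho_Q/\eta)$ boxes satisfying* (2.1). *Step* (4) *divides $Q$ into $O_n\big((1+\rho_Q/\eta)\log^{2n}(1/\eta)\big)$ such boxes.*

*Proof* Let $[p,q]\subseteq Q$ be a box on which $u_Q$ varies by at most $\eta/8$. By (4.2) and (4.3), $|h-u_Q|\le F(p)/4$ on $Q$. Consequently,

$$g(p)-h(q)-V=F(p)-\big(h(q)-h(p)\big)\ge\frac{F(p)}2-\frac\eta8>0 .$$

It remains to count boxes of this kind.

For the cover, take levels $\lambda_0<\dots<\lambda_T$ at spacing $\eta/8$, with $\lambda_0<\min_Qu_Q$, $\lambda_T\ge\max_Qu_Q$ and $T=O_n(1+\rho_Q/\eta)$. For each $i$, cut $Q$ along $\mathcal H_Q(\lambda_{i-1})\cup\mathcal H_Q(\lambda_i)$. Keep the $O_n(1)$ closed pieces on whose interiors $\lambda_{i-1}<u_Q\le\lambda_i$. The kept pieces cover $Q$ outside finitely many hyperplanes. Being closed, they cover $Q$.

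In Step (4) there are $O_n(1+\rho_Q/\eta)$ possible final labels, each obtained by $O_n(\log(1/\eta))$ halvings. Fix one of them. Every facet of a box with this label lies in a facet of $Q$, or in a hyperplane of $\mathcal H_Q(\lambda)$ for the midpoint $\lambda$ of an ancestor of the label. This leaves $O_n(\log(1/\eta))$ choices for each of its $2n$ facets. □

**Theorem 4.1** *Let $n\ge2$, let $f$ be a normalized $C^2$ function, and let $0<\eta\le\frac14$. Then*

$$K(f,\eta)=\begin{cases}O\big(\eta^{-(n+1)/2}\big)&\text{if }\bar D=X,\\[2pt] O\big(\eta^{-\max\{n-1,(n+1)/2\}}\big)&\text{in general.}\end{cases}$$

*The constants depend only on $n$, $A$ and $b$. The decomposition is continuous and is constructed without knowledge of $f^*$. A tree of divisions and deletions achieves the same bounds multiplied by $O(\log^{2n}(1/\eta))$.*

*Proof* We use an elementary inequality of Glaeser's type [13]. If $F\ge0$ at both points $y\pm\sigma e^j$, and $|\partial_j^2F|\le1$ between them, Taylor's formula gives

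$$\sigma|\partial_jF(y)|\le F(y)+\sigma^2/2. \tag{4.4}$$

*The cube.* Let $\chi(t)=3t^2-2t^3$. It is an increasing homeomorphism of $[0,1]$, and it maps $[-\frac12,\frac32]$ into $[0,1]$. On this larger interval, $|\chi'|\le4.5$ and $|\chi''|\le12$. Hence

$$\tilde f(t)=f\big(\chi(t_1),\dots,\chi(t_n)\big)/33$$

satisfies the normalization bounds on $[-\frac12,\frac32]^n$, and its minimum there equals its minimum on $X$. The substitution preserves boxes and increasing functions on $X$. So we may replace $(f,\eta)$ by $(\tilde f,\eta/33)$.

Now $F\ge\eta$ on the larger cube. By (4.4) with $\sigma=\sqrt\eta$, we have $\sqrt\eta\,\|\nabla f\|\le2F$ on $X$. The constant radius $r=c\sqrt\eta$ therefore satisfies (4.3) when $c=c(n)$ is small enough. There are $O(\eta^{-n/2})$ cubes, and Lemma 4.2 covers each by $O(\eta^{-1/2})$ boxes.

*A general polytope.* Let $t(y)$ be the distance from $y$ to the boundary of $\bar D$. For a small constant $0<c\le1/(6n)$, take

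$$r(y)=c\min\{\sqrt\eta,\ \eta+t(y)\}.$$

If $y\in\bar D$, then $F(y)\ge\eta$. By (4.4) with $\sigma=\min\{\sqrt\eta,t(y)\}$, we have $\sigma\|\nabla f(y)\|\le2F(y)$. Since $r\le c(\sigma+\eta)$ and $r^2\le c\eta$, we obtain $r(\|\nabla f\|+r)\le4cF$ at $y$.

If $y\notin\bar D$ and $t(y)\le\eta/(2n)$, then $F(y)\ge\eta/2$ and $r(y)\le2c\eta$. This gives $r(\|\nabla f\|+r)\le8cF$ at $y$. For small $c$, (4.3) thus holds on every cube consisting of points of these two kinds.

Any other cube contains a point $y\notin\bar D$ with $t(y)>\eta/(2n)$. Its side is at most $2r(y)\le2c(2n+1)t(y)$. By Hoffman's error bound [14], there is $\kappa=\kappa(A)>0$ such that every $y\notin\bar D$ satisfies

$$A_ly-b_l\ge\kappa\|A_l\|_1t(y)\quad\text{for some } l.$$

If $2c(2n+1)<\kappa$, the whole cube violates this constraint and is deleted in Step (3).

Since $r\ge c\eta$, and $r$ is comparable to the side of $Q$ on $Q$,

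$$\sum_Q\Big(1+\frac{\rho_Q}\eta\Big)=O\Big(\frac1\eta\int_Xr^{1-n}\Big)=O\Big(\eta^{-(n+1)/2}+\frac1\eta\int_X(\eta+t)^{1-n}\Big).$$

The set $\{y\in X\mid t(y)\le\tau\}$ has volume $O(\tau)$. Summing over dyadic values of $\tau$ shows that the last integral is $O(\eta^{2-n})$ for $n\ge3$, and $O(\log(1/\eta))$ for $n=2$. Lemma 4.2 now gives the stated bounds.

In both cases Steps (1)–(4) use neither $V$ nor $f^*$. □

Theorems 3.1 and 4.1 together give the main result.

**Corollary 4.1** *For fixed $n\ge2$, the supremum of $K(f,\eta)$ over normalized instances of* (FP) *on the cube is $\Theta(\eta^{-(n+1)/2})$ as $\eta\to0$. The largest exponent over all polytopes is $\max\{n-1,(n+1)/2\}$. It is attained by the cube for $n\le3$ and by the simplex for $n\ge3$.*

**Remark 4.1** For $\bar D=X$, consider the Taylor bound $f(p)-nr\|\nabla f(p)\|-n^2r^2/2$ in the substituted variables. By (4.3), it deletes each of the $O(\eta^{-n/2})$ cubes of Step (1) at once. So even the best decomposition loses a factor of order $\eta^{-1/2}$ against Taylor bounds in the worst case.

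## 5 A fixed convex example

The instances of Theorem 3.1(i) change with $\eta$, and we have not bounded their number of ratios. The following example has neither feature.

**Example 1** Let $k\ge2$ and $n=k^2$, and regard $y\in X$ as a $k\times k$ matrix. For each of its $2k$ rows and columns $L$, put

$$t_L(y)=\frac1k\Big(\sum_{\alpha\in L}y_\alpha-\frac{s(y)}k\Big)\in[-1,1].$$

Consider

$$\min_{y\in X}\ f(y)=\sum_L\Big(\frac1{2+t_L(y)}+\frac1{2-t_L(y)}\Big).$$

The objective is convex and has $4k$ ratios. Its minimum $2k$ is attained exactly on $X\cap H$, where $H$ is the space of matrices whose row and column sums are all equal. This space contains $\mathbf 1$ and has dimension $(k-1)^2+1$.

**Theorem 5.1** *For Example* 1, *$K(f,\eta)=\Omega\big(\eta^{-1-(k-1)^2/2}\big)$ as $\eta\to0$.*

*Proof* Uniformly for $y\in H$ and small $z$,

$$f(y+z)=2k+\Phi(z)+O(\|z\|^4),\qquad\Phi(z)=\frac14\sum_Lt_L(z)^2 .$$

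Call two positions $\alpha,\beta$ *independent* if they lie in different rows and different columns. The symmetric matrix of $\Phi$ has diagonal entries $(k-1)/(2k^3)$, and its entry at an independent pair is $-1/(2k^3)$. For such a pair,

$$\Phi(e^\alpha)-\Phi\Big(e^\alpha+\frac{e^\beta}{k-1}\Big)=\frac1{2k^3(k-1)}>0 .$$

Hence there are $c_1>0$ and $0<\tau_0\le\frac14$ such that, for $y\in H$ and $0\le\tau\le\tau_0$,

$$f(y+\tau e^\alpha)-f\Big(y+\tau e^\alpha+\frac{\tau e^\beta}{k-1}\Big)\ge c_1\tau^2. \tag{5.1}$$

In Lemma 3.2, condition (a) holds with $\delta=\eta$. Condition (b) follows from (5.1) with $y=\frac12\mathbf 1$ and $\tau=\tau_0$.

To verify (c), we first show that the support of every nonzero $z\in H$ contains an independent pair. Otherwise the support lies in a single row or column, say a row. The other rows have sum zero, so every column has sum zero, which forces $z=0$. By compactness there is $c_2>0$ such that each $z\in H$ has an independent pair with $|z_\alpha|,|z_\beta|\ge c_2\|z\|$.

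Let $B$ satisfy (2.1), and let $y',y''\in B\cap H$. Choose such a pair for $z=y'-y''$. Put

$$y=(y'+y'')/2,\qquad \tau=\min\{\tau_0,\ c_2\|z\|/2\}.$$

Both points in (5.1) lie in $B$ and are at least $y$ in every coordinate. Lemma 3.1 gives $c_1\tau^2\le f(y)-V=\eta$. For small $\eta$, this implies $\|z\|=O(\sqrt\eta)$.

Thus (c) holds with $\sigma=O(\sqrt\eta)$. Lemma 3.2, with $\nu-1=(k-1)^2$, completes the proof. □

Table 1 collects the bounds.

**Table 1** Exponents of $1/\eta$ in the number of boxes, for the best decomposition

| Formulation and instances | Lower bound | Upper bound |
|---|---|---|
| Direct, cube, worst normalized instance | $(n+1)/2$ | $(n+1)/2$ |
| Direct, worst polytope and normalized instance | $\max\{n-1,(n+1)/2\}$ | $\max\{n-1,(n+1)/2\}$ |
| Direct, Example 1 ($n=k^2$) | $n/2-\sqrt n+3/2$ | $(n+1)/2$ |
| Lifted, cube, free reduction, worst fixed instance | $n$ | $n$ |

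## 6 Results and discussion

Within the lifted formulation of [1], no change of decomposition, division or reduction lowers the worst-case exponent on the cube below $n$. Decomposing a normalized objective directly lowers it to $(n+1)/2$, and no decomposition goes further. For $n=3$, the dimension used in most of the experiments of [1], these exponents are $3$ and $2$.

The upper bound establishes sharpness. Its constants grow quickly with $n$, and we make no claim about its practical speed. Two questions remain open. One is the exact worst exponent for a fixed instance on the cube, which for square $n$ lies between $n/2-\sqrt n+3/2$ and $(n+1)/2$. The other is the exponent of the direct formulation when reduction cuts are free, since Theorem 3.1 charges for each of them.
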